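# A Closed Equation for the Generalization Gap of Unstable Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a linear recursion, driven by a single training run, whose solution determines the generalization gap of gradient descent. It is the linearized leave-one-out equation with the expanding part of the Jacobian clipped away. The result covers smooth non-convex losses, including deep networks with as many input dimensions as samples, where the gap can be of order one. It needs no injected noise and no model for the labels. The error depends polynomially on the number of steps and on the amplification of all but the $r$ most unstable directions. The run may be chaotic in those $r$ directions, and $r$ may be nearly as large as the sample size. This range of $r$ is optimal up to logarithms. Clipping is essential: with one unstable direction, both the unclipped equation and exact leave-one-out cross-validation can be wrong by a constant after logarithmically many steps.

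**Keywords:** generalization gap, leave-one-out, chaotic dynamics, shadowing, deep networks

## 1 Introduction

Toss $n$ fair coins $y_1,\dots,y_n\in\{\pm1\}$ and fit one weight $w$ to them by gradient descent, with loss $(1+y\sin w)/2$, penalty $-w^2/2$ and unit step size. Every weight has test loss $1/2$ and training loss $1/2+O(n^{-1/2})$, so the generalization gap vanishes. But each update doubles any perturbation. We show in Section 4.1 that after $1+\log_2 n$ steps, leave-one-out cross-validation reports a gap of magnitude at least $0.2$ with probability at least $1/2-o(1)$. This happens even though all $n$ models are retrained exactly. Linearizing the effect of each sample gives the same wrong answer.

The example points to a general difficulty. When a model overfits, we want the value of the gap, which an upper bound does not provide. Techniques that compute this value follow the effect of one sample through the Jacobians of the training map. One expanding direction can magnify an effect of size $1/n$ to size one in $O(\log n)$ steps. Deep networks have such directions whenever they leave a saddle or train at the edge of stability (Cohen et al., 2021).

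Yang and Chaudhari (2025) proposed to describe the gap by an equation that balances a perturbation from each sample against a contraction from the others. Their equation is an identity for the leave-one-out loss difference, and its contraction factor is defined through the retrained trajectories. This leaves two questions. Can the equation be closed along one run? Can it give the true gap once training is unstable?

### 1.1 Contributions of this paper

We answer both questions for runs in which the unstable directions are a small fraction of the sample size. Let $J_t^{-i}$ be the Jacobian of the $t$-th update at the actual iterate $w_t$, with sample $i$ removed. Move its eigenvalues into $[-\sigma_t,\sigma_t]$ and solve

$$
\xi^i_{t+1}=\operatorname{clip}_{\sigma_t}(J_t^{-i})\,\xi^i_t+\frac{\eta_t}{n}\nabla\ell(w_t,z_i),\qquad \xi^i_0=0. \tag{1}
$$

Our main result is that the loss of sample $i$ at $w_K+\xi^i_K$, averaged over $i$, equals the test loss of $w_K$ up to an error of order

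$$
(KM)^3\left(\frac{m^2(r+1)}{n}\right)^{1/4}\log n .
$$

Here $m$ is the width of the first layer, $r$ bounds the number of eigenvalues of each Jacobian outside $[-\sigma_t,\sigma_t]$, and $M$ is the largest product of consecutive thresholds. In particular $M=1$ if all $\sigma_t=1$. The cumulative expansion in the $r$ unstable directions, which may be exponential in $K$, does not appear.

To our knowledge, this is the first formula for an order-one gap that is proved for polynomially many steps of noiseless gradient descent with expanding directions. For deep networks we also bound $r$ and $M$ in terms of the spectrum of the inputs. Two solvable models show that clipping cannot be omitted and that $r$ cannot be proportional to $n$.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a matrix or multilinear form, and $\operatorname{sv}_j(A)$ for the $j$-th largest singular value, which is zero if $j$ exceeds the size of $A$. For symmetric $A$, the matrix $\operatorname{clip}_\sigma(A)$ has the same eigenvectors, with each eigenvalue replaced by the nearest point of $[-\sigma,\sigma]$.

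The samples $z_1,\dots,z_n$, with $n\ge2$, are i.i.d. Each sample $z$ determines a matrix $Z=Z(z)\in\mathbb R^{m\times p}$. The **training loss** and the **evaluation loss** of $w\in\mathbb R^p$ are

$$
\ell(w,z)=\phi(Zw,w,z),\qquad \psi(w,z)=\chi(Zw,w,z)\in[0,1].
$$

They may coincide. Gradient descent with a penalty $V$ is

$$
w_{t+1}=w_t-\eta_t\nabla F(w_t),\qquad F(w)=V(w)+\frac1n\sum_{i=1}^n\ell(w,z_i),
$$

where $w_0$ and the step sizes do not depend on the data. We set

$$
J_t=\mathrm{Id}-\eta_t\nabla^2F(w_t),\qquad J_t^{-i}=J_t+\frac{\eta_t}{n}\nabla^2\ell(w_t,z_i).
$$

The **test loss** is $R(w)=\mathbb E_z\psi(w,z)$ and the **generalization gap** is

$$
\delta R(t)=R(w_t)-\frac1n\sum_{i=1}^n\psi(w_t,z_i).
$$

We fix $L\ge2$ and an open convex set $\mathcal W\subseteq\mathbb R^p$, and make two assumptions.

**(A1)** On $\mathbb R^m\times\mathcal W$, each $\phi(\cdot,\cdot,z)$ is $C^3$ with first three derivatives of norm at most $L$, and each $\chi(\cdot,\cdot,z)$ is $L$-Lipschitz. On $\mathcal W$, the penalty is $C^3$ with second and third derivatives of norm at most $L$. The step sizes lie in $[0,L]$.

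**(A2)** For every unit vector $v$, $\ \mathbb E\exp(|Zv|^2/L^2)\le2$.

A run of $K$ steps is **regular** if $\|n^{-1}\sum_iZ_i^\top Z_i\|\le L^2$ and the closed unit balls around $w_0,\dots,w_K$ lie in $\mathcal W$. Both conditions can be checked on the run.

**Deep networks.** Let $z=(x,y)$ and $w=(W,\theta)$, where $W\in\mathbb R^{m\times d}$ is the first layer and $\theta\in\mathbb R^q$ holds all other weights. Put $Zw=Wx$, and let $\phi$ be the rest of the network followed by the loss. Then $\phi$ depends only on $h=Wx$, $\theta$ and $y$.

Assumption (A1) holds, for example, for a tanh network of any depth with cross-entropy loss and $\theta$ in a bounded set. Its constant does not depend on $d$. By Jensen's inequality, (A2) holds if $\mathbb E\exp(\langle v,x\rangle^2/L^2)\le2$ for all unit $v$. The coordinates of $x$ may be dependent, and $y$ may depend on $x$ in any way.

The first regularity condition bounds the second moment matrix $\hat\Sigma=n^{-1}\sum_ix_ix_i^\top$. If $d\le n$, it holds with probability at least $1-e^{-n}$ once $L$ is multiplied by an absolute constant (Lemma S.1). A single gradient $\nabla\ell(w,z_i)$ can have norm of order $\sqrt n$, so one step can move a sample's own preactivations by a constant. This is what permits a gap of order one.

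## 3 Results

Call thresholds $\sigma_0,\dots,\sigma_{K-1}$ **$r$-admissible** if $\operatorname{sv}_{r+1}(J_t)\le\sigma_t$ for all $t<K$. Their **amplification** is

$$
M=\max_{0\le u\le t\le K}\ \sigma_u\sigma_{u+1}\cdots\sigma_{t-1}\ \ge1,
$$

where an empty product equals one. With $\xi^i$ given by (1), the **clipped loss difference** is

$$
\bar\Delta^\sigma(K)=\frac1n\sum_{i=1}^n\big[\psi(w_K+\xi^i_K,z_i)-\psi(w_K,z_i)\big].
$$

It depends only on the training set and the one trajectory $w_0,\dots,w_K$. The proofs for this section are in Appendix S.2.

### 3.1 The clipped loss difference tracks the generalization gap

**Theorem 1.** *There is an absolute constant $C$ such that, under (A1) and (A2) and for any $\gamma\in(0,1/2]$, the following holds with probability at least $1-\gamma$. For every $K\ge1$ for which the run is regular, every integer $r\ge0$ and all $r$-admissible thresholds,*

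$$
\big|\delta R(K)-\bar\Delta^\sigma(K)\big|\le L^{C}(KM)^3\left(\frac{m^2(r+1)}{n}\right)^{1/4}\log\frac n\gamma .
$$

The statement concerns the realized gap of the trained model. The stopping time, $r$ and the thresholds may all be chosen after seeing the data. The number of weights $p$ does not enter.

**Remark 2 (Contraction and perturbation).** Take $\sigma_t=1$. Then $r$ bounds the number of Hessian eigenvalues that are negative or exceed $2/\eta_t$. For bounded $L,m,r$, the error vanishes for up to $n^{1/12-c}$ steps, for any $c>0$.

If the leave-one-out Hessian $H_t^{-i}$ has no eigenvalue above $2/\eta_t$, then (1) reads

$$
\frac{\xi^i_{t+1}-\xi^i_t}{\eta_t}=-(H_t^{-i})_+\,\xi^i_t+\frac1n\nabla\ell(w_t,z_i).
$$

Up to a centering term, this is the linearized equation of Yang and Chaudhari with the Hessian replaced by its positive part. Positive curvature damps the perturbation from each sample. Negative curvature in few directions has no direct effect on the gap, although it may decide where the trajectory goes.

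**Remark 3 (Why clipping gives the right answer).** The vector $\xi^i$ need not approximate the effect of retraining without sample $i$. We compare the run with a *replica* that lacks a block of $k$ samples and receives a short message at each step. The message resets the $r$ unstable coordinates of the replica. It also corrects the few samples on which linearization fails.

All the messages together have far fewer than $k$ bits, so the missing block remains a valid test set for the replica. The directions in which the block pushes the weights are also nearly orthogonal to every low-dimensional subspace that the replica can describe. This makes the response to the block linear, and makes it split into the single-sample responses (1).

### 3.2 An effective Gram matrix for each sample

Let $a_{t,i}=\eta_t\,\partial_h\phi(Z_iw_t,w_t,z_i)\in\mathbb R^m$ be the residual of sample $i$, backpropagated to the first layer and scaled by the step size. Write $A^i_t=\operatorname{clip}_{\sigma_t}(J^{-i}_t)$, and define the $m\times m$ matrices

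$$
\Gamma_i(K,t)=\frac1nZ_iA^i_{K-1}\cdots A^i_{t+1}Z_i^\top .
$$

**Corollary 4.** *On the event of Theorem 1, and up to an error of the same form,*

$$
R(w_K)\approx\frac1n\sum_{i=1}^n\chi\Big(Z_iw_K+\sum_{t<K}\Gamma_i(K,t)\,a_{t,i},\ w_K,\ z_i\Big).
$$

Training samples thus behave on average like test samples once their preactivations are corrected by their own past residuals. The matrices $\Gamma_i$ record how much of each residual the network still remembers. They play the part of the effective Gram matrix of Yang and Chaudhari, and they involve no retraining.

### 3.3 Understanding the quantities $r$ and $M$

For a deep network, the inputs alone bound both quantities.

**Corollary 5.** *Consider the network of Section 2 with weight decay $V(w)=\mu|w|^2/2$, where $\mu\ge0$. Let $\nu\in[0,L]$ satisfy $\partial_h^2\phi\succeq-\nu\,\mathrm{Id}$; the choice $\nu=L$ is always allowed. Let $\hat\lambda_{j+1}$ be the $(j+1)$-th largest eigenvalue of $\hat\Sigma$, and suppose that $\eta_t(\mu+L\hat\lambda_{j+1})\le2$ for all $t$. Then Theorem 1 applies to every regular run with*

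$$
r=2(mj+q),\qquad \sigma_t=1+\eta_t(\nu\hat\lambda_{j+1}-\mu)_+,\qquad M\le\exp\Big((\nu\hat\lambda_{j+1}-\mu)_+\sum_{t<K}\eta_t\Big).
$$

A Grönwall argument would have the largest expansion rate in the exponent. Here only the tail of the input spectrum appears. No stability is required of the upper layers, or of the features along the top $j$ input directions.

We get $M=1$ at all times if the weight decay dominates the tail. The same is true if the loss is convex in $h$, even when the step size is too large for the top $j$ directions.

### 3.4 Extension to stochastic gradient descent

Suppose that step $t$ weights sample $i$ by $b_{t,i}\in[0,L]$, with weights independent of the data. Theorem 1 holds with $\ell(\cdot,z_i)$ replaced by $b_{t,i}\ell(\cdot,z_i)$ in the update, the Jacobians and (1). Indeed, the proof never uses that the training loss is the same across steps or samples. Mini-batches of size $b$ are covered by taking $L\ge n/b$, so the error is polynomial in the number of batches per epoch.

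## 4 Calculations for solvable models

The proofs for this section are in Appendix S.3.

### 4.1 One unstable direction defeats leave-one-out

Return to the coins of the introduction: $p=1$, $Z=0$, $\ell=\psi=(1+y\sin w)/2$, $V=-w^2/2$, $\eta_t=1$ and $w_0=0$. Let $w^{-i}_t$ be the run on the other $n-1$ samples. The averaged loss difference of Yang and Chaudhari is

$$
\bar\Delta(K)=\frac1n\sum_i\big[\ell(w_K^{-i},y_i)-\ell(w_K,y_i)\big].
$$

**Lemma 6.** *Let $n=2^{K-1}\to\infty$. Then $\delta R(K)\to0$ in probability, while $|\bar\Delta(K)|\ge0.2$ with probability at least $1/2-o(1)$. The loss difference computed from (1) without clipping obeys the same lower bound.*

Theorem 1 applies to this run with $r=1$ and $\sigma_t=1$. So the clipped equation is consistent in a case where exact retraining is not.

### 4.2 The number of unstable directions cannot be proportional to $n$

Let $x$ be uniform on $\{\pm1\}^n$ and let $y$ be an independent sign. Take $K=\lceil\log_2n\rceil$, $\eta_t=1$, $w_0=0$ and

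$$
\ell=-\frac{y\langle w,x\rangle}{2^K-1},\qquad V=-\frac{|w|^2}{2},\qquad\psi=\frac{1-\sin(y\langle w,x\rangle)}2 .
$$

Here $m=1$ and $L$ is an absolute constant. The thresholds $\sigma_t=1$ are $n$-admissible.

**Lemma 7.** *In this model $\bar\Delta^\sigma(K)\to0$, whereas $\mathbb E\,\delta R(K)\to e^{-1/2}\sin(1)/2>1/4$.*

For runs of this length with $m=M=1$ and bounded $L$, Theorem 1 gives consistency whenever $r=o(n/\log^{16}n)$. Its range of $r$ is therefore optimal up to logarithms.

### 4.3 Inputs made of signal and noise

Let $x=(x',x'')$, where $x'\in\mathbb R^j$ is sub-Gaussian and $x''\sim N(0,\lambda\,\mathrm{Id}_n)$ with $\lambda=n^{-1/20}$. Fix $j$, the hidden widths, the constant $L$ and any step size.

By eigenvalue interlacing, $\hat\lambda_{j+1}\le9\lambda$ with high probability. For a small constant $c$ and $K\le c\lambda^{-1}\log n$, Corollary 5 then gives $M^3\le n^{1/20}$. The error in Theorem 1 is $O(n^{-1/20}\log^4n)$.

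In one step, a sample moves its own preactivations by about $|x|^2/n\approx\lambda$ times its residual. The natural time scale for memorization is therefore $1/\lambda$. For every regular run and every label distribution, (1) describes the gap beyond this time scale, whatever the network does with the signal during these polynomially many steps.

## 5 Related Work and Discussion

**Equations for the effect of one sample.** Our starting point is the work of Yang and Chaudhari (2025). Litman and Guo (2026) also express the gap through delete-one displacements. Without clipping, (1) is essentially the recursion of Hara et al. (2019) and the iterative approximate cross-validation of Luo et al. (2023). Damping negative curvature is common practice with influence functions (Koh and Liang, 2017). Theorem 1 identifies a quantity that a stabilized influence computes correctly, namely the test loss.

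**Risk estimation in high dimensions.** For convex estimators, approximate leave-one-out is well understood (Rahnama Rad and Maleki, 2020; Bellec, 2026). Along training trajectories, consistent estimators were given for linear models by Patil et al. (2024) and Bellec and Tan (2024), and for non-convex single-index losses by Han and Xu (2024).

The closest result is that of Han and Imaizumi (2025). They estimate the test loss of bounded-width deep networks at each iteration, for inputs with independent coordinates and single-index labels. They also characterize the law of the iterates, which we do not. Their guarantee does not cover polynomially many steps. The case $r=0$ of Theorem 1 already gives a consistent estimate for $c\log n$ steps of any regular run with bounded $L$ and $m$, without those assumptions on the data. Lemma 6 shows why longer horizons need a different estimator.

**Upper bounds from the training dynamics.** Stability bounds for non-convex losses grow exponentially at constant step size (Hardt et al., 2016). Park et al. (2022) cover the trajectories of piecewise contractive updates. Clerico et al. (2025) track the density of a random initialization. Tuci et al. (2026) bound the gap in chaotic training by a Lyapunov-type dimension and a mutual information term. These results bound the gap from above and do not determine its value.

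**Sources of the argument.** Expanding around a system that lacks some samples is the cavity method (see El Karoui, 2018). The reuse of a test set after a short transcript comes from adaptive data analysis (Dwork et al., 2015). Tracking a system by transmitting its unstable coordinates is the principle behind chaos synchronization (Pecora and Carroll, 1990) and control under communication constraints (Tatikonda and Mitter, 2004). Wang et al. (2014) use shadowing trajectories to compute sensitivities of chaotic systems, and Ni (2021) argues under statistical assumptions that this is accurate when few directions are unstable. Our proof joins these ideas, and controls the nonlinear terms by transmitting the exceptional samples.

**Limitations.** We do not claim that the exponents in Theorem 1 are optimal, or that the bound is numerically small at practical sample sizes. The theorem needs smooth activations and $m^2(r+1)\ll n$. It counts steps, so it does not pass to gradient flow. It says nothing once order $n$ directions have been strongly amplified, and Lemma 7 shows that (1) can fail there. Finding an equation for the gap in that regime remains open.

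# Appendix

## S.1 Auxiliary results

For $S\subseteq[n]$, let $Z_S$ be the matrix obtained by stacking $Z_i$, $i\in S$.

**Lemma S.1.** *Let $Q$ be a fixed matrix with $p$ columns, let $D\ge1$ be an integer and let $x>0$. With probability at least $1-e^{-x}$,*

$$
\|QZ_S^\top\|\le2L\|Q\|\sqrt{|S|+2D+x}+\operatorname{sv}_{D+1}(Q)\,\|Z_S\|.
$$

*Proof.* Let $\Pi$ project on the top $D$ right singular vectors of $Q$. The left side is at most $\|Q\|\|Z_S\Pi\|+\operatorname{sv}_{D+1}(Q)\|Z_S\|$. By (A2), $\mathbb E\exp(|Z_Sv|^2/L^2)\le2^{|S|}$ for each unit $v$. Apply Markov's inequality at each point of a $1/2$-net of the unit sphere in the range of $\Pi$. Such a net has at most $5^D$ points, and $\|Z_S\Pi\|$ is at most twice the maximum over it. ∎

**Lemma S.2.** *Let $A,B$ be symmetric, with $\|A\|,\|B\|,\sigma\le n$ and $\|A-B\|\le x\le1$. Then*

$$
\|\operatorname{clip}_\sigma A-\operatorname{clip}_{\sigma'}B\|\le|\sigma-\sigma'|+x\big(2+\log(4n/x)\big).
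$$

*Proof.* Write $|A|=(A^2)^{1/2}$. Kato (1973) proved that

$$
\big\||A|-|B|\big\|\le\frac2\pi\|A-B\|\Big(2+\log\frac{\|A\|+\|B\|}{\|A-B\|}\Big).
$$

Apply this to both terms of $\operatorname{clip}_\sigma A=(|A+\sigma\mathrm{Id}|-|A-\sigma\mathrm{Id}|)/2$, and use that $x(2+\log(4n/x))$ increases on $(0,1]$. Changing the threshold costs at most $|\sigma-\sigma'|$. ∎

**Lemma S.3.** *If $\sigma_0,\dots,\sigma_{K-1}$ have amplification at most $M$, then the numbers $\sigma_t+1/(2KM)$ have amplification at most $2M$.*

*Proof.* Expand a product of consecutive factors. A term containing $j$ copies of $1/(2KM)$ contains at most $j+1$ runs of consecutive thresholds. The product is therefore at most $\sum_j\binom KjM^{j+1}(2KM)^{-j}\le Me^{1/2}$. ∎

## S.2 Proofs for Section 3

### S.2.1 Proof of Theorem 1

We write $a\lesssim b$ if $a\le L^Cb$ for an absolute constant $C$.

**Parameters.** Fix integers $K\ge1$, $0\le r\le p$ and $M\ge1$. We treat at once all $r$-admissible thresholds of amplification at most $M$. This loses nothing, since rounding $M$ up costs a constant and $r>p$ may be replaced by $p$. Put

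$$
P=KM,\qquad\Lambda=\log\frac n\gamma,\qquad\alpha=P^3\Big(\frac{m^2(r+1)}n\Big)^{1/4}\Lambda .
$$

Since $|\delta R-\bar\Delta^\sigma|\le2$, we may assume $\alpha\le L^{-C_0}$ for a large absolute constant $C_0$. Then $K,M,r+1\le n$ and $L^{C_0}\le n^{1/4}$. It suffices to prove an error $\lesssim\alpha$ for each triple $(K,r,M)$ with failure probability $\gamma/n^3$.

Define

$$
k=\Big\lceil\frac{K(r+1)\Lambda}{\alpha^2}\Big\rceil,\qquad\varepsilon=\sqrt{k/n},\qquad\omega=\sqrt{km\Lambda/n}.
$$

Substituting the value of $\alpha$ gives

$$
r+1\le k,\qquad n^{-1/2}\le\varepsilon\le\omega\le\frac{2\alpha}{P^5\sqrt m\,\Lambda}. \tag{S1}
$$

We also use

$$
\kappa=\frac1{L^{C_1}P},\qquad B=L^{C_2},\qquad s=\lfloor L^{C_3}P^8\omega^2k\rfloor .
$$

The absolute constants are chosen large in the order $C_1,C_2,C_3,C_0$. By (S1), $s\le k\le n/4$.

Partition $[n]$ into blocks with at least $k$ and fewer than $2k$ elements. We show that each block $I$ satisfies

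$$
\Big|\frac1{|I|}\sum_{i\in I}\psi(w_K+\xi_K^i,z_i)-R(w_K)\Big|\lesssim\alpha \tag{S2}
$$

on regular runs, outside an event of probability $\gamma/n^4$. Averaging (S2) over the blocks with weights $|I|/n$ proves the theorem.

Let $Y_l$ be the linear map $w\mapsto(Z_lw,w)$ and let $\phi_l=\phi(\cdot,\cdot,z_l)$, so that $\ell(w,z_l)=\phi_l(Y_lw)$. On a regular run, $\|Z_S\|,\|Y_S\|\lesssim\sqrt n$ for every $S$. We use the following consequence several times.

**(F)** If $\|H_l\|\le b$ for all $l\in S$, then $n^{-1}\sum_{l\in S}Y_l^\top H_lY_l$ has norm $\lesssim b$. It lies within $b|S|/n$ of a matrix of rank at most $2m|S|$.

For the second claim, expand $Y_l^\top H_lY_l$ in blocks. The terms containing $Z_l$ have total rank at most $2m$, and the remaining term has norm at most $b$.

**Step 1: the replicas.** Let $\mathcal N_j$ be an $n^{-2}$-net of the ball of radius $n$ in $\mathbb R^j$, with at most $(3n^3)^j$ points. A *message* consists of a set $S\subseteq I^c$ with $|S|\le s$, points $c_l\in\mathcal N_m$ for $l\in S$, and a point $c\in\mathcal N_r$. We put $c_l=0$ for $l\notin S$.

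A sequence of messages defines a replica, started at $\hat w_0=w_0$ and stopped if it leaves $\mathcal W$. Given $\hat w_t$ and the next message, form the *anchors* $o_l=(Z_l\hat w_t-c_l,\ \hat w_t)$ and the matrix

$$
\hat J_t=\mathrm{Id}-\eta_t\nabla^2V(\hat w_t)-\frac{\eta_t}n\sum_{l\notin I}Y_l^\top\nabla^2\phi_l(o_l)Y_l . \tag{S3}
$$

Let the columns of $U_t$ be orthonormal eigenvectors for the $r$ eigenvalues of $\hat J_t$ of largest modulus, chosen by a fixed measurable rule. The replica moves to

$$
\hat w_{t+1}=\hat w_t-\eta_t\nabla V(\hat w_t)-\frac{\eta_t}n\sum_{l\notin I}Y_l^\top\big[\nabla\phi_l(o_l)+\nabla^2\phi_l(o_l)(Y_l\hat w_t-o_l)\big]-U_tc . \tag{S4}
$$

Set $\hat A_t=(\mathrm{Id}-U_tU_t^\top)\hat J_t$ and $\hat A_{t,u}=\hat A_{t-1}\cdots\hat A_u$, with $\hat A_{t,t}=\mathrm{Id}$. For a fixed sequence of messages, all these objects depend only on the samples outside $I$.

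The number $N$ of sequences of at most $K$ messages satisfies

$$
\log N\le CK(r+1+sm)\Lambda\lesssim\alpha^2k .
$$

Here we used $K(r+1)\Lambda\le\alpha^2k$ and, from (S1), $Km\Lambda P^8\omega^2\le4\alpha^2$. In particular $\log N\le k$ when $C_0$ is large.

We need one more family of matrices. For $i\in I$, a *refinement* of step $t$ consists of a set $T\subseteq[n]\setminus\{i\}$ with $|T|\le3k$, points $c'_l\in\mathcal N_m$ for $l\in T$, and a number $\sigma'\in\{0,1/n,2/n,\dots,n\}$. Put $c'_l=0$ for $l\notin T$. Define $J'$ by (S3), with the sum taken over all $l\ne i$ and the anchors built from the $c'_l$. Set

$$
G=\operatorname{clip}_{\sigma'}(J')-\hat A_t .
$$

For fixed messages and a fixed refinement, $G$ does not depend on $z_i$.

**Step 2: a good event.** Outside an event of probability $\gamma/n^4$, the following hold on regular runs, for all replicas, all refinements and all $u\le t$.

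- **(E1)** $\big||I|^{-1}\sum_{i\in I}\psi(\hat w_K,z_i)-R(\hat w_K)\big|\lesssim\alpha$.
- **(E2)** If $r<p$, then $|Z_Iv|\lesssim\omega\sqrt n$ for every unit $v$ in the span of the $r+1$ leading eigenvectors of $\hat J_t$, ordered by modulus.
- **(E3)** $\|Z_S\hat A_{t,u}Z_{S'}^\top\|\lesssim\omega n\|\hat A_{t,u}\|$ for all disjoint $S,S'$ with $|S|\le2k$ and $S'\subseteq I$.
- **(E4)** $\|G\hat A_{t,u}Z_i^\top\|\lesssim\sqrt n\,\|\hat A_{t,u}\|\big(\omega\|G\|+\operatorname{sv}_{10km+1}(G)\big)$ for all $i\in I$.

To prove (E1), condition on the samples outside $I$. Hoeffding's inequality and a union bound give an error $C\sqrt{(\log N+\Lambda)/k}\lesssim\alpha$.

For (E2)–(E4), apply Lemma S.1 with $D=10km$, conditionally on the samples outside $I$, $S'$ and $\{i\}$ respectively. The matrix $Q$ is, in turn, the projector on the stated span, $Z_S\hat A_{t,u}$ and $G\hat A_{t,u}$. The first two have rank at most $D$. Since $\log N\le k$, the total number of cases is at most $\exp(Ckm\Lambda)$. It therefore suffices to take $x=C'km\Lambda$.

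The constants in (E2)–(E4) do not depend on $C_1,C_2,C_3$. From now on we work on this event, with a regular run, and the argument is deterministic.

**Step 3: one replica follows the run.** Write $e_t=\hat w_t-w_t$. We choose the message at step $t$ as follows:

- $S=S_t=\{l\notin I:|Z_le_t|>\kappa\}$;
- $c_l$ is the net point nearest to $Z_le_t$, for $l\in S_t$;
- $c$ is the net point nearest to $U_t^\top\hat J_te_t$.

The last choice is well defined because $\hat J_t$ and $U_t$ do not depend on $c$. For $i\in I$, define

$$
\hat\xi^i_t=\frac1n\sum_{u<t}\hat A_{t,u+1}Z_i^\top a_{u,i},\qquad\hat\xi_t=\sum_{i\in I}\hat\xi^i_t .
$$

We prove by induction that the messages are legal and that

$$
|e_t-\hat\xi_t|\le BP^3\omega\varepsilon\quad(t\le K),\qquad\|\hat A_t\|\le\sigma_t+\frac1{2P}\quad(t<K). \tag{S5}
$$

Within this step, the constants hidden in $\lesssim$ do not depend on $C_1,C_2,C_3$. The first bound is trivial at $t=0$. Assume that it holds up to time $t$, and that the second holds before time $t$.

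*Size of the displacement.* Lemma S.3 gives $\|\hat A_{t,u}\|\le2M$. The stacked vector $a_u=(a_{u,i})_{i\in I}$ has norm $\lesssim\sqrt k$, so $|\hat\xi_t|\lesssim P\varepsilon$. Since $BP^2\omega\le1$, also

$$
|e_t|\lesssim P\varepsilon . \tag{S6}
$$

In particular $|e_t|\le1$. Hence $\hat w_t\in\mathcal W$, and the vectors to be rounded lie in the balls covered by the nets.

*The displacement is spread over the samples.* For $l\notin I$, put

$$
f_l=|Z_le_t|,\qquad f'_l=|Z_l\hat\xi_t|,\qquad f''_l=|Z_l(e_t-\hat\xi_t)|,
$$

so that $f_l\le f_l'+f_l''$. As vectors, $|f'|\lesssim P\sqrt k$ and $|f''|\lesssim BP^3\omega\sqrt k$.

By (E3) with $S'=I$, any $k$ entries of $f'$ have Euclidean norm $\lesssim P\omega\sqrt k$. All but the $k$ largest entries are therefore $\lesssim P\omega$. Treating these two groups separately gives

$$
\Big(\sum_l\min(f'_l,f_l'^{\,2})^2\Big)^{1/2}\lesssim P\omega\sqrt k+P\omega\,|f'|\lesssim P^2\omega\sqrt k. \tag{S7}
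$$

Likewise, any $k$ entries of $f$ have norm $\lesssim BP^3\omega\sqrt k$, and so

$$
f_l\lesssim BP^3\omega\quad\text{for all but the }k\text{ largest entries}. \tag{S8}
$$

For large $C_0$, the bound in (S8) is below $\kappa$. Thus $S_t$ lies among the $k$ largest entries, and $|S_t|\lesssim B^2P^6\omega^2k/\kappa^2$. For large $C_3$ this gives $|S_t|\le s$, so the message is legal. The bounds (S6)–(S8) also hold at $t=K$. For the rest of the step, let $t<K$.

*The norm of $\hat A_t$.* Let $\tilde f_l=f_l\mathbf 1\{f_l\le\kappa\}$. By construction,

$$
|o_l-Y_lw_t|\le\tilde f_l+n^{-2}+|e_t|. \tag{S9}
$$

If $r=p$, then $\hat A_t=0$. Otherwise, let $v$ be a unit vector in the subspace of (E2). In $(J_t-\hat J_t)v$, the penalty and the samples outside $I$ contribute $\lesssim\kappa+P\varepsilon$, by (S9) and (F). The samples in $I$ contribute $\lesssim n^{-1/2}|Y_Iv|\lesssim\omega$, by (E2).

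For large $C_1$ and $C_0$, the total is at most $1/(2P)$. Hence $|J_tv|\ge\operatorname{sv}_{r+1}(\hat J_t)-1/(2P)$ on a subspace of dimension $r+1$. It follows that

$$
\|\hat A_t\|=\operatorname{sv}_{r+1}(\hat J_t)\le\operatorname{sv}_{r+1}(J_t)+\frac1{2P}\le\sigma_t+\frac1{2P}.
$$

*The error recursion.* In the update of $w_t$, expand $\nabla\phi_l(Y_lw_t)$ to first order at $o_l$ for each $l\notin I$. Expand $\nabla V(w_t)$ at $\hat w_t$. Subtracting the result from (S4) gives

$$
e_{t+1}=\hat A_te_t+\frac1nZ_I^\top a_t+\rho_t,\qquad|\rho_t|\lesssim n^{-1/2}\Big(\sum_l\tilde f_l^4\Big)^{1/2}+|e_t|^2+\frac kn .
$$

The first two terms bound the Taylor remainders, by (S9). The last covers the rounding errors and the parts $\partial_w\phi_i$ of the gradients of the samples in $I$.

Distinguishing the cases $f''_l\ge f'_l$ and $f''_l<f'_l$, we obtain

$$
\tilde f_l^2\le2\kappa f''_l+4\min(f'_l,f_l'^{\,2}).
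$$

With (S6) and (S7), this gives $|\rho_t|\lesssim(\kappa BP^3+P^2)\omega\varepsilon$. The same bound holds at earlier times. Therefore

$$
|e_{t+1}-\hat\xi_{t+1}|=\Big|\sum_{u\le t}\hat A_{t+1,u+1}\rho_u\Big|\lesssim(L^{-C_1}B+1)P^3\omega\varepsilon .
$$

For large $C_1$ and $C_2$, this is at most $BP^3\omega\varepsilon$. The induction is complete. From here on, $\lesssim$ absorbs $B$.

**Step 4: the response of the replica is the clipped response.** Fix $i\in I$ and $t<K$. Choose a refinement as follows. The set $T$ consists of $I\setminus\{i\}$ and the $k$ indices outside $I$ with the largest $f_l$; it contains $S_t$. For $l\in T$, the point $c'_l$ is the net point nearest to $Z_le_t$. The number $\sigma'$ is the grid point nearest to $\sigma_t$, which is at most $M\le n$.

By (S6) and (S8), every anchor of $J'$ is within $\lesssim P^3\omega$ of $Y_lw_t$. By (F),

$$
\|J'-J_t^{-i}\|\lesssim P^3\omega. \tag{S10}
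$$

Since $\omega\ge n^{-1/2}$, Lemma S.2 yields

$$
\|A^i_t-\hat A_t-G\|\lesssim P^3\omega\Lambda. \tag{S11}
$$

Next we show that $G$ is close to a matrix of low rank. Write

$$
G=\big(\operatorname{clip}_{\sigma'}J'-J'\big)+\big(J'-\hat J_t\big)+\big(\hat J_t-\hat A_t\big).
$$

- The singular values of the first term are $(\operatorname{sv}_j(J')-\sigma')_+$. By (S10) and (F), $J'$ is within $\lesssim P^3\omega$ of the sum of $J_t$ and a matrix of rank at most $2m$. By admissibility, the first term is within $\lesssim P^3\omega$ of a matrix of rank at most $r+2m$.
- The second term involves only the samples in $T$. By (F), it is within $\lesssim k/n$ of a matrix of rank at most $6km$.
- The third term has rank at most $r$.

The ranks add up to at most $10km$. Hence $\operatorname{sv}_{10km+1}(G)\lesssim P^3\omega$. Also $\|G\|\le\|J'\|+\|\hat J_t\|\lesssim1$. Combining (E4) with (S11) gives

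$$
\|(A^i_t-\hat A_t)\hat A_{t,u}Z_i^\top\|\lesssim MP^3\omega\Lambda\sqrt n .
$$

Summing over $u$, we get $|(A^i_t-\hat A_t)\hat\xi^i_t|\lesssim P^4\omega\Lambda/\sqrt n$.

Now subtract the recursion for $\hat\xi^i$ from (1):

$$
\xi^i_{t+1}-\hat\xi^i_{t+1}=A^i_t(\xi^i_t-\hat\xi^i_t)+(A^i_t-\hat A_t)\hat\xi^i_t+\frac{\eta_t}n\partial_w\phi_i(Y_iw_t).
$$

Because $\|A^i_t\|\le\sigma_t$, products of consecutive $A^i_t$ have norm at most $M$. Using $\|Z_i\|\lesssim\sqrt n$ and (S1), we conclude that

$$
|Z_i(\xi^i_K-\hat\xi^i_K)|\lesssim P^5\omega\Lambda\lesssim\alpha. \tag{S12}
$$

**Step 5: the samples in the block do not interact.** For a matrix $H$ made of $m\times m$ blocks indexed by $I\times I$, let $H^\circ$ be $H$ with its diagonal blocks set to zero. Then

$$
\big(Z_i(\hat\xi_K-\hat\xi^i_K)\big)_{i\in I}=\frac1n\sum_{u<K}\big(Z_I\hat A_{K,u+1}Z_I^\top\big)^\circ a_u .
$$

Let $S$ be a uniformly random subset of $I$, and let $\Pi_S$ be the corresponding coordinate projection. We have $H^\circ=4\,\mathbb E_S[\Pi_SH\Pi_{I\setminus S}]$. By (E3), the displayed vector therefore has norm $\lesssim P\omega\sqrt k$.

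By (S5), also $|Z_I(e_K-\hat\xi_K)|\lesssim P^3\omega\sqrt k$. These two bounds, (S12) and the Cauchy–Schwarz inequality give

$$
\frac1{|I|}\sum_{i\in I}|Z_i(e_K-\xi^i_K)|\lesssim\alpha .
$$

Moreover, $|e_K|\lesssim P\varepsilon$ by (S6), and $|\xi^i_K|\lesssim P/\sqrt n$ by (1). Both are $\lesssim\alpha$ and at most one. Since $\chi$ is Lipschitz,

$$
\frac1{|I|}\sum_{i\in I}\big|\psi(w_K+\xi^i_K,z_i)-\psi(\hat w_K,z_i)\big|\lesssim\alpha .
$$

Finally, (A2) gives $|R(\hat w_K)-R(w_K)|\lesssim|e_K|\lesssim\alpha$. Together with (E1), these bounds prove (S2). ∎

### S.2.2 Proof of Corollary 4

We may again assume that $\alpha$ is small. Unrolling (1) gives

$$
Z_i\xi^i_K=\sum_{t<K}\Gamma_i(K,t)a_{t,i}+\frac1n\sum_{t<K}\eta_tZ_iA^i_{K-1}\cdots A^i_{t+1}\partial_w\phi_i(Y_iw_t).
$$

The last term and $\xi^i_K$ itself both have norm $\lesssim P/\sqrt n\le\alpha$. Apply Theorem 1 and the Lipschitz bound on $\chi$. ∎

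### S.2.3 Proof of Corollary 5

Let $E$ be the space of directions $v=(W',0)$ for which $W'$ annihilates the top $j$ eigenvectors of $\hat\Sigma$. Its codimension is $mj+q$. For unit $v\in E$ we have $n^{-1}\sum_i|W'x_i|^2\le\hat\lambda_{j+1}$, and so

$$
\mu-\nu\hat\lambda_{j+1}\le v^\top\nabla^2F(w_t)v\le\mu+L\hat\lambda_{j+1}.
$$

Thus $v^\top J_tv\in[-\sigma_t,\sigma_t]$. By the Courant–Fischer theorem, $J_t$ has at most $mj+q$ eigenvalues above $\sigma_t$, and at most $mj+q$ below $-\sigma_t$. The bound on $M$ follows from $1+x\le e^x$. ∎

## S.3 Proofs for Section 4

### S.3.1 Proof of Lemma 6

Let $\bar y$ be the mean label. The gap equals $-\bar y\sin(w_K)/2$, which tends to zero in probability.

The run depends on the data only through $u=\bar y$:

$$
w_{t+1}=2w_t-\frac u2\cos w_t .
$$

Hence $|w_t|\le2^t|u|$, and

$$
\frac{\partial w_K}{\partial u}=-\frac12\sum_{t<K}\cos w_t\prod_{t<t'<K}\Big(2+\frac u2\sin w_{t'}\Big).
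$$

Uniformly for $|u|\le2n^{-1/3}$, the product equals $2^{K-1-t}(1+o(1))$, and $\sum_{t<K}2^{-t}\cos w_t\to2$. Therefore $\partial w_K/\partial u=-n(1+o(1))$ in this range.

With probability $1-o(1)$ we have $|\bar y|\le n^{-1/3}$. Deleting sample $i$ changes $u$ by $-(y_i-\bar y)/(n-1)$, so $w_K^{-i}=w_K+y_i+o(1)$ uniformly in $i$. The unclipped recursion has multipliers $2+O(n^{-1/3})$ and source $y_i\cos(w_t)/(2n)$. The same sum gives $\xi^i_K=y_i+o(1)$. In both cases the loss difference is

$$
\frac1{2n}\sum_iy_i\big[\sin(w_K+y_i)-\sin w_K\big]+o(1)=\frac{\sin1}2\cos w_K+o(1).
$$

Consecutive possible values of $\bar y$ differ by $2/n$, so the corresponding values of $w_K$ differ by $2+o(1)$. For every $w$,

$$
\max(|\cos w|,|\cos(w+2)|)\ge\cos1 .
$$

Thus at least one of any two consecutive values of $\bar y$ gives a loss difference of magnitude at least $\sin(2)/4-o(1)>0.2$. The law of $\bar y$ and its shift by $2/n$ are at total variation distance $o(1)$. These values therefore have total probability at least $1/2-o(1)$. ∎

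### S.3.2 Proof of Lemma 7

Here $J_t=J_t^{-i}=2\,\mathrm{Id}$, and clipping replaces it by $\mathrm{Id}$. Hence $|\langle x_i,\xi^i_K\rangle|=K/(2^K-1)\to0$, which gives $\bar\Delta^\sigma(K)\to0$.

The final iterate is $w_K=n^{-1}\sum_iy_ix_i$. Its test loss is $1/2$, because the label is an independent sign. On a training sample, $y_i\langle w_K,x_i\rangle=1+N_i/n$, where $N_i$ is a sum of $n(n-1)$ independent signs. Therefore

$$
\mathbb E\,\delta R(K)=\frac12\mathbb E\sin\Big(1+\frac{N_1}n\Big)=\frac{\sin1}2\cos(1/n)^{n(n-1)}\longrightarrow\frac{e^{-1/2}\sin1}2 .\qquad∎
$$

## References

- P. C. Bellec. Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference II: General convex penalties. arXiv:2611.21877, 2026.
- P. C. Bellec and K. Tan. Uncertainty quantification for iterative algorithms in linear models with application to early stopping. arXiv:2404.17856, 2024.
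- E. Clerico, T. Farghly, G. Deligiannidis, B. Guedj and A. Doucet. Generalisation under gradient descent via deterministic PAC-Bayes. *ALT*, 2025.
- J. Cohen, S. Kaur, Y. Li, J. Z. Kolter and A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. *ICLR*, 2021.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.
- N. El Karoui. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probability Theory and Related Fields*, 2018.
- Q. Han and M. Imaizumi. Precise gradient descent training dynamics for finite-width multi-layer neural networks. arXiv:2505.04898, 2025.
- Q. Han and X. Xu. Gradient descent inference in empirical risk minimization. arXiv:2412.09498, 2024.
- S. Hara, A. Nitanda and T. Maehara. Data cleansing for models trained with SGD. *NeurIPS*, 2019.
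- M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.
- T. Kato. Continuity of the map $S\to|S|$ for linear operators. *Proceedings of the Japan Academy*, 49:157–160, 1973.
- P. W. Koh and P. Liang. Understanding black-box predictions via influence functions. *ICML*, 2017.
- E. Litman and G. Guo. A theory of generalization in deep learning. arXiv:2605.01172, 2026.
- Y. Luo, Z. Ren and R. F. Barber. Iterative approximate cross-validation. *ICML*, 2023.
- A. Ni. Approximating linear response by nonintrusive shadowing algorithms. *SIAM Journal on Numerical Analysis*, 2021.
- S. Park, U. Şimşekli and M. A. Erdogdu. Generalization bounds for stochastic gradient descent via localized $\varepsilon$-covers. arXiv:2209.08951, 2022.
- P. Patil, Y. Wu and R. J. Tibshirani. Failures and successes of cross-validation for early-stopped gradient descent. *AISTATS*, 2024.
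- L. M. Pecora and T. L. Carroll. Synchronization in chaotic systems. *Physical Review Letters*, 1990.
- K. Rahnama Rad and A. Maleki. A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation. *Journal of the Royal Statistical Society B*, 2020.
- S. Tatikonda and S. Mitter. Control under communication constraints. *IEEE Transactions on Automatic Control*, 2004.
- M. Tuci, C. Korkmaz, U. Şimşekli and T. Birdal. Generalization at the edge of stability. arXiv:2604.19740, 2026.
- Q. Wang, R. Hu and P. Blonigan. Least squares shadowing sensitivity analysis of chaotic limit cycle oscillations. *Journal of Computational Physics*, 2014.
- R. Yang and P. Chaudhari. The dynamics of generalization in deep learning. arXiv:2504.16450, 2025.
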